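\documentclass[fleqn,11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\half}{\tfrac12}

\title{\textbf{When Prediction Implies Detection: The Exact Consistency Region of the Classification Permutation Test}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Classification Permutation Test (CPT) compares two samples by the cross-validated accuracy of a classifier. Gagnon-Bartsch and Shem-Tov proved it consistent when the number $\kappa$ of held-out pairs diverges, the classifier beats chance by a margin $\delta$ bounded away from zero, and the probability $\gamma$ that training fails tends to zero. We replace these hypotheses by necessary and sufficient conditions, with all parameters and both sample sizes allowed to vary freely. We also determine when any consistent test exists. If $\rho$ is the fraction of the larger sample used for training, the conditions are
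\[
\gamma^{1/\rho}\to0 \qquad\text{and}\qquad
\sqrt{\kappa\log\frac{1}{1-4\delta^2}}-\sqrt{\log\frac{1}{1-\gamma}}\to\infty .
\]
Neither the CPT nor a single hold-out test is consistent on this whole region. We give a variant of the CPT that is, and that requires no knowledge of $\delta$ or $\gamma$. The proofs rest on finite-sample upper and lower bounds for the type II error.
\end{abstract}

\section{Introduction}\label{introduction}

A common way to check that two groups are comparable is to ask whether a classifier can tell them apart. Calibrating the classifier's accuracy by permutation gives a test of the correct level for every learning algorithm. Power is a harder matter. One would like to know how good the algorithm must be, how reliably, and how many observations must be withheld from it, before rejection is assured.

\citet{gs2016,gs2019} gave a sufficient condition for their Classification Permutation Test (CPT), whose idealized form averages the held-out accuracy over all ways of withholding $\kappa$ observations from each group. Suppose that the trained classifier beats chance by $\delta$ except with probability $\gamma$. Their theorem gives consistency when $\kappa\to\infty$, $\gamma\to0$, and $\delta$ has a positive limit. The bounds behind it (Propositions 2 and 3 of the 2016 paper) apply more generally when $\gamma/\delta\to0$ and $\kappa\delta^2-\log(1/\delta)\to\infty$. Here we find exactly which sequences of parameters guarantee consistency, both for the CPT and for the best possible test.

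Classifier tests go back at least to \citet{friedman2004}, \citet{golland2005} and \citet{ojala2010}. \citet{kim2021} proved consistency of single-split tests for general classifiers with a fixed margin. \citet{hediger2022} treated unbalanced samples and averages over small subsamples. The strongest general guarantee we know of follows from Lemma 1 of \citet{gerber2023}: with no further assumption on the classifier, a single split is consistent if $\kappa\delta^2\to\infty$ and $\gamma\to0$. The same hold-out argument converts learners into distinguishers in learning theory \citep{vadhan2017,kothari2018}. There, a known failure probability is traditionally reduced by retraining on disjoint blocks \citep{haussler1991}. The lower bounds of \citet{kim2021} and \citet{gerber2023} concern particular classes of distributions, and those of \citet{nachum2025} concern cross-validation as an estimator of risk. They leave open whether some other use of the data could detect every alternative that a given algorithm can learn.

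We obtain four results.
(1) We give necessary and sufficient conditions for the consistency of the CPT (Theorem \ref{thm:cpt}). None of the three original hypotheses is necessary.
(2) We give necessary and sufficient conditions for the existence of a consistent test of any kind (Theorem \ref{thm:all}). In particular, unless the classifier becomes perfect, no test can dispense with $\kappa\delta^2\to\infty$, even for Gaussian data and a linear classifier.
(3) We introduce a tilted CPT that is consistent whenever any test is. This includes cases in which training succeeds with probability tending to zero.
(4) For small margins, we show that the tilted CPT has the optimal type II error exponent when training failures dominate, and is within a factor $e\pi/2$ of it otherwise (Corollary \ref{cor:exp}).

Several ingredients come from earlier work. The tilted statistic is an average of e-values over splits, a device used by \citet{wasserman2020} and studied by \citet{vovk2021}; \citet{pandeva2022} built e-values from classifiers. Passing from one split to an average by convexity appears in \citet{hoeffding1963} and \citet{blum1999}. Our bound for nearly perfect classifiers uses the link between leave-pair-out cross-validation and the Johnson graph found by \citet{pahikkala2021}. Two of our lower bounds use standard tools of signal detection, sparse mixtures and truncated likelihood ratios \citep{ingster1997,ingster2003}. Classification in sparse Gaussian mixtures was studied by \citet{ingster2009} and \citet{jin2009}.

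Section \ref{method} describes the tests informally, and Section \ref{examples} illustrates the results in three regimes. Section \ref{technical} contains the formal statements. All proofs are in Appendix \ref{proofs}.

\section{Overview of the Method}\label{method}

There are $l$ treated units and $m$ controls, with $n=l+m$. Exchanging the labels if necessary, we take $l\le m$. A \emph{split} withholds $\kappa<l$ units from each group, trains the classifier on the rest, and records the fraction $A$ of withheld units that are classified correctly. The CPT averages $A$ over splits and compares the average with its permutation distribution.

This average has a weakness. A successful training run adds only $\delta$ to the accuracy, while a failed run may subtract as much as $1/2$. Rare failures can therefore erase the evidence from all the other splits. We avoid this by transforming the accuracies before averaging them. Let
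\begin{equation}\label{psi}
c\equiv\frac{2\kappa}{\sqrt{\kappa+1}},\qquad
\psi(w)\equiv\int_0^{\max(w,0)}e^{x^2-x}\,dx .
\end{equation}
The \emph{tilted CPT} averages $\psi(c(A-\half))$ over splits and is otherwise identical to the CPT.

Three features of this choice matter. (1) Since $\psi\ge0$, a failed split cannot cancel a successful one. (2) The statistic has mean at most one under permutation, whatever the classifier and the data. (3) Since $\psi(w)$ grows roughly like $e^{w^2}$, for small $\delta$ it is enough that a fraction of roughly $e^{-4\kappa\delta^2}$ of the splits succeed. Theorem \ref{thm:all} shows that this rate of exchange between margin and reliability is the best possible.

\section{Examples}\label{examples}

The statements below are special cases of the results in Section \ref{technical}. Consistency always means consistency for all classifiers and distributions with the stated $\delta$ and $\gamma$.

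\paragraph{Leaving out one pair.} Let $\kappa=1$ and $\gamma\to0$. The CPT is consistent if the accuracy $\half+\delta$ tends to one, however slowly. If the accuracy stays at $99\%$, no test is consistent. If it is $60\%$, no test of level $0.05$ can guarantee power above $0.15$, at any sample size.

\paragraph{Training on half the data.} Let $l=m=2\kappa$, $\delta=n^{-1/4}$ and $\gamma=1/\log n$. The CPT is not consistent. A single split may produce a useless classifier with probability $\gamma$. The tilted CPT has worst-case type II error $\gamma^{2+o(1)}$, and no test has a better exponent.

\paragraph{A classifier that rarely works.} Let $l=m$, and train on $\lceil n^{1/4}\rceil$ units from each group. Suppose that the margin $\delta=C\sqrt{(\log n)/n}$ is reached with probability only $n^{-1/2}$. The tilted CPT is consistent if $C>1/2$, and no test is consistent if $C\le1/2$.

\section{Theory}\label{technical}

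We fix notation (\ref{formulation}), bound the power of the two tests from below (\ref{power}), and bound the power of all tests from above (\ref{limits}). These bounds lead to the exact consistency regions (\ref{consist}), which are followed by some comments (\ref{comments}).

\subsection{Formulation}\label{formulation}

Let $Z$ be an $n\times p$ matrix with independent rows, the first $l$ drawn from $\F$ and the last $m$ from $\G$, where $1\le\kappa<l\le m$. For any $n\times p$ matrix $z$, the training matrix $\mathbf z$ is obtained by deleting the last $\kappa$ rows of each group. A classifier is a measurable map $\hat f:\mathbb R^p\times\mathbb R^{(n-2\kappa)\times p}\to\{0,1\}$. Its held-out accuracy is
\[
a(z)\equiv\frac1{2\kappa}\left\{\sum_{i=l-\kappa+1}^{l}\hat f(z_i,\mathbf z)+\sum_{i=n-\kappa+1}^{n}\bigl[1-\hat f(z_i,\mathbf z)\bigr]\right\}.
\]
Let $\pi$ be uniform on the $l!\,m!$ permutations of the rows within groups, which we identify with splits. Let $\Pi$ be uniform on all $n!$ permutations. Both are independent of everything else, and subscripts on $\E$ and $\Prob$ indicate averaging over them alone. Define
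\begin{equation}
s(z)\equiv\E_\pi\,a(\pi z),\qquad r(z)\equiv\E_\pi\,\psi\bigl(c\,[a(\pi z)-\half]\bigr),
\end{equation}
and put $S\equiv s(Z)$ and $R\equiv r(Z)$. The $P$-values of the CPT and the tilted CPT are
\[
P_S\equiv\Prob_\Pi\{s(\Pi Z)\ge S\},\qquad P_R\equiv\Prob_\Pi\{r(\Pi Z)\ge R\}.
\]
Fix $\alpha\in(0,1)$. Each test rejects when its $P$-value is at most $\alpha$. Being permutation tests, both have level $\alpha$ for the hypothesis $\F=\G$ \citep[Proposition 1]{gs2016}.

For a training matrix $v$, and new observations $\tilde X\sim\F$ and $\tilde Y\sim\G$, let
\[
q(v)\equiv\half\Prob\{\hat f(\tilde X,v)=1\}+\half\Prob\{\hat f(\tilde Y,v)=0\}.
\]

\begin{definition}\label{accurate}
Let $0<\delta<\half$ and $0<\gamma<1$. The classifier $\hat f$ is $(\kappa,\delta,\gamma)$-accurate under $\F$ and $\G$ if $\Prob\{q(\mathbf Z)\ge\half+\delta\}\ge1-\gamma$.
\end{definition}

The $(\kappa,\delta,\gamma)$-predictive classifiers of \citet{gs2016} must meet the corresponding requirement in each class separately. Section \ref{comments} shows that our theorems cover that definition as well.

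Let $\beta_S$ and $\beta_R$ be the suprema of the type II errors of the two tests over all $p$, $\hat f$, $\F$ and $\G$ satisfying Definition \ref{accurate}. Our benchmark is
\begin{equation}
\beta_*\equiv\sup_{p,\hat f}\ \inf_{\varphi}\ \sup_{\F,\G}\ \E[1-\varphi(Z)].
\end{equation}
Here $\varphi$ ranges over all level-$\alpha$ tests, possibly randomized. The inner supremum is over pairs under which $\hat f$ is $(\kappa,\delta,\gamma)$-accurate, and is zero if there are none. Thus $\varphi$ may depend on $\hat f$, $\delta$ and $\gamma$, and may use all $n$ observations in any way. Clearly $\beta_*\le\min(\beta_S,\beta_R)$.

Limits are taken along an arbitrary sequence of parameters $(l,m,\kappa,\delta,\gamma)$ with $n\to\infty$. Writing $x_+=\max(x,0)$, we express the results in terms of
\begin{align}
\rho&\equiv1-\kappa/m, & \Delta&\equiv(1-\gamma)(\half+\delta)-\half,\\
\sigma&\equiv\sqrt{\gamma\min(\gamma,\rho)}, & H(x)&\equiv\sqrt{\kappa\log\frac1{1-4x_+^2}} .
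\end{align}
The number $\Delta$ is the smallest expected margin that Definition \ref{accurate} allows. For small $x>0$, $H(x)$ is close to $2x\sqrt\kappa$.

\subsection{Finite-Sample Power}\label{power}

We begin with bounds on the permutation distribution that hold for every dataset.

\begin{proposition}\label{prop:perm}
For every $\hat f$, every $z$, and every $\xi\ge0$:
\begin{enumerate}
\item[(i)] $\Prob_\Pi\{s(\Pi z)\ge\half+\xi\}$ and $\Prob_\Pi\{s(\Pi z)\le\half-\xi\}$ are each at most $e^{-c^2\xi^2}$;
\item[(ii)] $\Prob_\Pi\{s(\Pi z)\ge1-\xi\}\le2\xi+1/(m+1)$;
\item[(iii)] $\E_\Pi\,r(\Pi z)\le1$.
\end{enumerate}
\end{proposition}

Part (i) replaces the bound of order $1/(\xi\sqrt\kappa)$ in \citet{gs2016} by an exponential one. Part (ii) does not involve $\kappa$, so it gives vanishing $P$-values even when only one pair is withheld.

\begin{proposition}\label{prop:cpt}
Suppose $\Delta>0$. Then
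\begin{equation}\label{cpt1}
\beta_S\le\frac1\alpha\left(1-2\Delta+\frac1{m+1}\right).
\end{equation}
If also $c^2\Delta^2\ge4\log(1/\alpha)$, then
\begin{equation}\label{cpt2}
\beta_S\le4\sigma/\Delta+e^{-\kappa\Delta^2/4}.
\end{equation}
\end{proposition}

For the tilted CPT, $\gamma$ no longer has to be small compared with $\delta$, and it enters the bound raised to a power of nearly $1/\rho$.

\begin{proposition}\label{prop:tilt}
Let $0<\eta\le1/10$, and put
\[
\omega\equiv1-2\eta-\eta\log(1/\eta)\ge\half,\qquad
u\equiv c\delta-2-\sqrt{\log\frac{2}{\alpha\eta(1-\gamma)}} .
\]
If $u>0$, then $\beta_R\le\gamma^{\omega/\rho}+(2/\eta)e^{-u^2}$.
\end{proposition}

\subsection{Limits for All Tests}\label{limits}

There are three obstacles to consistency. The first is that only $2\kappa$ observations are available beyond those needed for training. One might hope to recover evidence from the training data, which were after all informative enough to learn from. In the worst case this gains only a constant factor. Let $\Phi$ be the standard normal distribution function, and let $z_\alpha=\Phi^{-1}(1-\alpha)$.

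\begin{proposition}\label{prop:gauss}
For all values of the parameters,
\begin{equation}
\beta_*\ge\Phi\left(z_\alpha-\sqrt{2e\kappa}\;\Phi^{-1}(\half+\delta)\right).
\end{equation}
The bound remains true if the classifier must be linear in the point to be classified and the alternatives must have the form $\F=N(\theta,I)$, $\G=N(-\theta,I)$.
\end{proposition}

Neither the sample sizes nor $\gamma$ appear in this bound. The second obstacle is that whatever makes training succeed may be missing from the entire sample.

\begin{proposition}\label{prop:key}
For all values of the parameters, $\beta_*\ge(1-\alpha)\gamma^{1/\rho}$.
\end{proposition}

The third obstacle arises when training rarely succeeds. A good classifier must then stand out among many useless ones.

\begin{proposition}\label{prop:decoy}
Suppose that $\gamma\to1$, that $\rho=o(1-\gamma)$, and that $H(\delta)-\sqrt{\log(1/(1-\gamma))}$ is bounded above. Then $\liminf\beta_*>0$.
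\end{proposition}

\subsection{Consistency}\label{consist}

The preceding bounds, together with one further example designed to defeat the plain average, give our two main results.

\begin{theorem}\label{thm:cpt}
The CPT is consistent, in the sense that $\beta_S\to0$, if and only if
\begin{equation}\label{condS}
H(\Delta)\to\infty\qquad\text{and}\qquad\Delta/\sigma\to\infty .
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:all}
The following are equivalent.
\begin{enumerate}
\item[(a)] The tilted CPT is consistent: $\beta_R\to0$.
\item[(b)] Some test is consistent: $\beta_*\to0$.
\item[(c)] $\gamma^{1/\rho}\to0$ and $H(\delta)-\sqrt{\log(1/(1-\gamma))}\to\infty$.
\end{enumerate}
\end{theorem}

The conditions simplify when a nonvanishing share of the data is used for training.

\begin{corollary}\label{cor:simple}
Suppose $\liminf\rho>0$. The CPT is consistent if and only if $(1-4\delta^2)^\kappa\to0$ and $\gamma/\delta\to0$. The tilted CPT is consistent if and only if $(1-4\delta^2)^\kappa\to0$ and $\gamma\to0$, and otherwise no test is.
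\end{corollary}

The bounds also describe how fast the error vanishes.

\begin{corollary}\label{cor:exp}
Suppose that $\gamma\le\half$, that $\delta\to0$, and that $E_1\equiv4\kappa\delta^2$ and $E_2\equiv\rho^{-1}\log(1/\gamma)$ both diverge. Then
\[
(1-o(1))\min(E_1,E_2)\le\log\frac1{\beta_R}\le\log\frac1{\beta_*}\le(1+o(1))\min\left(\frac{e\pi}2E_1,\,E_2\right).
\]
In particular, if $E_2\le E_1$, then $\beta_R$ and $\beta_*$ both equal $\gamma^{(1+o(1))/\rho}$.
\end{corollary}

\subsection{Comments}\label{comments}

\paragraph{The original definition.} A classifier is $(\kappa,\delta,\gamma)$-predictive if each of its two class-wise accuracies exceeds $\half+\delta$ with probability greater than $1-\gamma$. With this hypothesis in place of Definition \ref{accurate}, Theorem \ref{thm:cpt} holds unchanged, and Theorem \ref{thm:all} holds whenever $\limsup\gamma<\half$; see Appendix \ref{app:rest}. Some restriction of this kind is needed. For $\gamma>\half$, a classifier that picks one of the two constant rules at random is predictive even when $\F=\G$.

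\paragraph{Computation.} It is not necessary to enumerate splits or permutations. Let $\hat R$ be the tilted statistic averaged over $M$ independent random splits. Compute $\hat R_1,\dots,\hat R_B$ in the same way, with fresh splits, from $B$ independent random permutations of $Z$. Put $\hat P\equiv(1+\#\{b:\hat R_b\ge\hat R\})/(B+1)$.

\begin{proposition}\label{prop:mc}
The test that rejects when $\hat P\le\alpha$ has level $\alpha$. If condition (c) of Theorem \ref{thm:all} holds, $B+1\ge1/\alpha$, and $M(1-\gamma)\to\infty$, then its worst-case type II error tends to zero.
\end{proposition}

\paragraph{Randomized classifiers.} Algorithms such as random forests are covered. Append an independent uniform coordinate to every observation, and let the algorithm take its seed from that coordinate of the first training row. The classifier is then a fixed function, and the null hypothesis is unchanged.

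\section{Discussion}

Theorem \ref{thm:all} identifies all the cases in which a guarantee on a classifier's margin and reliability implies that the two samples can be told apart. A single permutation test succeeds in all of them. Theorem \ref{thm:cpt} shows exactly what is lost by using the plain average of accuracies instead.

These are worst-case statements. They do not rank the two tests on a particular dataset, and they do not concern in-sample accuracy. Further assumptions, such as stability of the algorithm or bounded density ratios, may enlarge the region of consistency; the example behind Proposition \ref{prop:gauss} has very high dimension and nearly singular distributions. We have also not determined whether the factor $e\pi/2$ in Corollary \ref{cor:exp} can be reduced.

\appendix
\section{Appendix: Proofs}\label{proofs}

For a split $\pi$, write $A_\pi\equiv a(\pi Z)$, and let $q_\pi$ be the value of $q$ at the training matrix of $\pi Z$. Each observation belongs to the training set of at most a fraction $\rho$ of the splits. Note also that $2\kappa\le c^2\le4\kappa$ and $2x_+\sqrt\kappa\le H(x)$. Other auxiliary symbols are local to the proof in which they are introduced.

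We use three published inequalities.
\begin{itemize}
\item \citet{hoeffding1963}. If $W$ is the mean of $k$ independent variables in $[0,1]$, then $\E e^{\lambda(W-\E W)}\le e^{\lambda^2/(8k)}$ for all real $\lambda$.
\item \citet{serfling1974}; see \citet[Proposition 2.2]{bardenet2015}. If $W$ is the mean of $k$ draws without replacement from $N$ numbers in $[0,1]$, then $\E e^{\lambda(W-\E W)}\le\exp\{\lambda^2(1-\frac{k-1}N)/(8k)\}$ for all real $\lambda$.
\item \citet[Theorem 1.1]{gavinsky2015}. Let $W$ be the mean of finitely many indicators, each a function of some members of a family of independent variables. Suppose each variable enters at most a fraction $\rho$ of the indicators, and let $w=\E W$. Then for $0<x<w$,
\begin{equation}\label{readk}
\Prob(W\le x)\le\exp\left\{-\frac1\rho\left[x\log\frac xw+(1-x)\log\frac{1-x}{1-w}\right]\right\}.
\end{equation}
\end{itemize}

\subsection{The Permutation Distribution}

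\begin{proof}[Proof of Proposition \ref{prop:perm}]
(i) Condition on which rows $\Pi$ places in the training positions, and in what order. The predictions for the other $2\kappa$ rows are then fixed numbers in $\{0,1\}$. The quantity $a(\Pi z)-\half$ is the mean of $\kappa$ of them, drawn without replacement, minus the mean of all $2\kappa$. Serfling's inequality gives
\begin{equation}\label{mgf}
\E_\Pi\, e^{\lambda[a(\Pi z)-1/2]}\le e^{\lambda^2(\kappa+1)/(16\kappa^2)}=e^{\lambda^2/(4c^2)} .
\end{equation}
Since $\pi\Pi$ is uniform, Jensen's inequality gives the same bound with $s$ in place of $a$. Apply Markov's inequality with $\lambda=\pm2c^2\xi$.

(ii) The value $s(\Pi z)$ depends only on the set $U$ of $l$ row indices that $\Pi$ places in the first group, so we write it as $s(U)$. Call $U$ and $U'$ adjacent if $U'=(U\setminus\{i\})\cup\{j\}$ for some $i\in U$ and $j\notin U$. For such a pair, form a random training matrix $v$ by drawing, in order and without replacement, $l-\kappa$ rows from $U\cap U'$ and $m-\kappa$ rows from outside $U\cup U'$. Put
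\[
w(U,U')\equiv\half\,\E_v\bigl[\hat f(z_i,v)+1-\hat f(z_j,v)\bigr]\in[0,1].
\]
The law of $v$ is symmetric in $U$ and $U'$, so $w(U,U')+w(U',U)=1$. Choosing a split and then one withheld row from each group is equivalent to choosing $(i,j)$ and then $v$. Hence $s(U)$ is the average of $w(U,U')$ over the sets $U'$ adjacent to $U$.

Let $\mathcal U=\{U:s(U)\ge1-\xi\}$, and suppose it contains a fraction $b>0$ of all $l$-sets. For a uniformly random ordered adjacent pair,
\[
\xi b\ge\E\bigl[I\{U\in\mathcal U\}(1-w(U,U'))\bigr]\ge\E\bigl[I\{U,U'\in\mathcal U\}(1-w(U,U'))\bigr]=\half\Prob(U,U'\in\mathcal U).
\]
Given $K=U\cap U'$, the sets $U$ and $U'$ are two draws without replacement from the $m+1$ sets of size $l$ containing $K$. Let $b_K$ be the fraction of these that lie in $\mathcal U$. Then $\E b_K=b$, and
\[
\Prob(U,U'\in\mathcal U)=\E\,\frac{b_K[(m+1)b_K-1]}m\ge\frac{b[(m+1)b-1]}m .
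\]
It follows that $(m+1)b-1\le2m\xi$, which gives (ii).

(iii) By (\ref{mgf}), $W\equiv c[a(\Pi z)-\half]$ satisfies $\Prob(W>x)\le e^{-x^2}$ for $x\ge0$. Therefore
\[
\E_\Pi\,r(\Pi z)=\E\psi(W)=\int_0^\infty e^{x^2-x}\,\Prob(W>x)\,dx\le1 .\qedhere
\]
\end{proof}

\subsection{Power}

Given the training set of a fixed split, $A_\pi$ is the mean of $2\kappa$ independent indicators and has expectation $q_\pi$. Thus
\begin{equation}\label{hoeff}
\E\bigl[e^{\lambda(q_\pi-A_\pi)}\bigm|\text{training set of }\pi\bigr]\le e^{\lambda^2/(16\kappa)} .
\end{equation}
For $y>0$, the conditional probability that $q_\pi-A_\pi\ge y$ is therefore at most $e^{-4\kappa y^2}$. By Jensen's inequality and (\ref{hoeff}), the unconditional probability that $\E_\pi(q_\pi-A_\pi)\ge y$ obeys the same bound.

\begin{proof}[Proof of Proposition \ref{prop:cpt}]
Put $D_\pi\equiv(1-q_\pi/(\half+\delta))_+$ and $\bar D\equiv\E_\pi D_\pi$. Then $0\le D_\pi\le1$ and $q_\pi\ge(\half+\delta)(1-D_\pi)$. The only consequence of Definition \ref{accurate} that we use is
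\begin{equation}\label{shortfall}
\E D_\pi\le\gamma .
\end{equation}
This gives $\E S\ge\half+\Delta$. Proposition \ref{prop:perm}(ii) gives $P_S\le2(1-S)+1/(m+1)$, and (\ref{cpt1}) follows from Markov's inequality.

Next, let $D_\pi-\E D_\pi=\sum_{U\ne\emptyset}D_{\pi,U}$ be the orthogonal (Hoeffding) decomposition, indexed by sets $U$ of observations. The term $D_{\pi,U}$ vanishes unless $U$ lies in the training set of $\pi$, which happens for at most a fraction $\rho$ of the splits. By the Cauchy--Schwarz inequality,
\[
\mathrm{Var}(\bar D)=\sum_{U\neq\emptyset}\E(\E_\pi D_{\pi,U})^2\le\rho\,\E_\pi\sum_{U\ne\emptyset}\E D_{\pi,U}^2=\rho\,\E_\pi\mathrm{Var}(D_\pi)\le\rho\gamma .
\]
Since $\E\bar D\le\gamma$, we obtain $\E(\bar D-\gamma)_+\le\min(\gamma,\sqrt{\rho\gamma})=\sigma$. Now
\[
S\ge\half+\Delta-(\bar D-\gamma)_+-\E_\pi(q_\pi-A_\pi).
\]
The two subtracted terms exceed $\Delta/4$ with probabilities at most $4\sigma/\Delta$ and $e^{-\kappa\Delta^2/4}$, respectively. If neither does, then $S\ge\half+\Delta/2$, and Proposition \ref{prop:perm}(i) gives $P_S\le e^{-c^2\Delta^2/4}\le\alpha$.
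\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tilt}]
Call a split good if $q_\pi\ge\half+\delta$. Every split is good with the same probability $w\ge1-\gamma$. Let $W$ be the fraction of splits that are good, and let $W'$ be the fraction that are good and satisfy $A_\pi<\half+\delta-u/c$.

If $w<1$, put $L=\log(1/(1-w))\ge w$. Since $(1-x)\log(1-x)\ge-x$,
\[
\eta w\log\eta+(1-\eta w)\log\frac{1-\eta w}{1-w}\ge-\eta L\log(1/\eta)-\eta L+(1-\eta)L=\omega L .
\]
So (\ref{readk}) gives $\Prob(W\le\eta w)\le(1-w)^{\omega/\rho}\le\gamma^{\omega/\rho}$. If $w=1$, this probability is zero.

By (\ref{hoeff}), $\E W'\le we^{-4\kappa u^2/c^2}\le we^{-u^2}$. Hence $\Prob(W'\ge\eta w/2)\le(2/\eta)e^{-u^2}$.

Outside these two events, at least a fraction $\eta(1-\gamma)/2$ of the splits satisfy $c(A_\pi-\half)\ge c\delta-u$. For $y\ge2$, restricting the integral in (\ref{psi}) to $[y-1,y]$ shows that $\psi(y)\ge e^{(y-1)(y-2)}\ge e^{(y-2)^2}$. Therefore
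\[
R\ge\frac{\eta(1-\gamma)}2\,e^{(c\delta-u-2)^2}=\frac1\alpha .
\]
Proposition \ref{prop:perm}(iii) and Markov's inequality now give $P_R\le1/R\le\alpha$.
\end{proof}

\subsection{Limits for All Tests}

\begin{proof}[Proof of Proposition \ref{prop:gauss}]
We hold $l,m,\kappa,\delta,\gamma$ fixed and let $p\to\infty$. Take $\mu>\Phi^{-1}(\half+\delta)$, and put
\[
n_0=n-2\kappa,\qquad h=(2\kappa)^{-1/2},\qquad d=\mu h^{-1}e^{-n_0h^2/2}.
\]
Let $V_i=Z_i$ for $i\le l$ and $V_i=-Z_i$ for $i>l$. When $\F=N(\theta,I)$ and $\G=N(-\theta,I)$, the $V_i$ are IID $N(\theta,I)$. Let $\Theta_p$ be the set of $\theta\in\{0,h\}^p$ whose number of nonzero entries is within $p^{1/3}$ of $d\sqrt p$.

\emph{Prediction is possible.} Define $\hat f(x,\mathbf Z)=I\{\langle W,x\rangle>0\}$, where
\[
W_j=\exp\Bigl(h\sum_{i\text{ in training set}}V_{ij}-n_0h^2/2\Bigr),\qquad 1\le j\le p.
\]
Both class-wise accuracies equal $\Phi(\langle W,\theta\rangle/\|W\|)$. The $W_j$ are independent, and each has one of two fixed lognormal laws. We have $\E W_j=e^{n_0h^2}$ when $\theta_j=h$, and $\E W_j^2=e^{n_0h^2}$ when $\theta_j=0$. By Chebyshev's inequality,
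\[
\langle W,\theta\rangle/\sqrt p\to hd\,e^{n_0h^2},\qquad\|W\|^2/p\to e^{n_0h^2}
\]
in probability, uniformly over $\Theta_p$. Hence $\langle W,\theta\rangle/\|W\|\to\mu$. For large $p$, the classifier is therefore $(\kappa,\delta,\gamma)$-accurate under every $\theta\in\Theta_p$.

\emph{Detection is hard.} Give $\theta$ independent entries, equal to $h$ with probability $d/\sqrt p$ and to zero otherwise. Then $\Prob(\theta\in\Theta_p)\to1$. The likelihood ratio of the resulting mixture against the null $\theta=0$, based on all $n$ rows, is
\[
\Lambda=\prod_{j=1}^p\left[1+\frac d{\sqrt p}(L_j-1)\right],\qquad L_j=\exp\Bigl(h\sum_{i=1}^nV_{ij}-nh^2/2\Bigr).
\]
Under the null the $L_j$ are IID with mean $1$ and variance $e^{nh^2}-1$, so $\max_j|L_j-1|/\sqrt p\to0$ in probability. Expanding the logarithm to second order and applying the central limit theorem and the law of large numbers, we find that $\log\Lambda$ converges in law to $N(-\tau^2/2,\tau^2)$, where
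\[
\tau^2=d^2(e^{nh^2}-1)<\mu^2h^{-2}e^{2\kappa h^2}=2e\kappa\mu^2 .
\]
Put $\lambda=\exp(\tau z_\alpha-\tau^2/2)$, and write $\E_0$ for expectation under the null. Since $(1-\varphi)\Lambda+\lambda\varphi\ge\min(\Lambda,\lambda)$, every level-$\alpha$ test has type II error under the mixture equal to
\[
\E_0[(1-\varphi)\Lambda]\ge\E_0\min(\Lambda,\lambda)-\lambda\alpha\longrightarrow\Phi(z_\alpha-\tau).
\]
The lower bound does not depend on $\varphi$, and values of $\theta$ outside $\Theta_p$ contribute $o(1)$ to the left side. So $\beta_*\ge\Phi(z_\alpha-\sqrt{2e\kappa}\,\mu)$. Finally, let $\mu$ decrease to $\Phi^{-1}(\half+\delta)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
Let $p=1$ and let $N$ be even. Assign a distinct negative number, called a key, to each subset $C$ of $\{1,\dots,N\}$ of size $N/2$. Define $b$ by $(1-b)^{m-\kappa}=\gamma$. Let $\F_C$ be uniform on $C$. Let $\G_C$ put mass $b$ on the key of $C$ and spread the rest uniformly over $\{1,\dots,N\}\setminus C$.

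The classifier finds the first key in its training set and predicts $1$ exactly on the corresponding subset. If there is no key, it always predicts $0$. Under $(\F_C,\G_C)$ it is perfect with probability $1-\gamma$.

For every $C$, the whole sample contains no key with probability $(1-b)^m=\gamma^{1/\rho}$. Draw $C$ uniformly and condition on this event. The law of $Z$ is then invariant under relabeling $\{1,\dots,N\}$, and its entries are distinct with probability tending to one as $N\to\infty$. The same two facts hold for an IID uniform sample from $\{1,\dots,N\}$, which satisfies the null hypothesis. Given that the entries are distinct, both laws are uniform, so their total variation distance tends to zero. The average type II error of any level-$\alpha$ test is thus at least $\gamma^{1/\rho}(1-\alpha-o(1))$, uniformly in the test.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:decoy}]
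Let $C\ge0$ be an upper bound for $H(\delta)-\sqrt{\log(1/(1-\gamma))}$, and put
\[
J=\lfloor1/(1-\gamma)\rfloor,\qquad g=\sqrt{\log J}+C+1,\qquad\delta'=g/\sqrt{2n}.
\]
Then $J\to\infty$ and $\rho J\to0$. Since $\rho\ge1/m$, we have $J\le n$ eventually, so $n\delta'^4\to0$. Since $n\le2\kappa/(1-\rho)$,
\[
\sqrt{2n}\,\delta\le H(\delta)/\sqrt{1-\rho}\le\sqrt{\log J}+C+o(1).
\]
Hence $\delta<\delta'$ eventually.

Each observation consists of a uniform index in $\{1,\dots,J\}$ and $J$ bits, all independent. Under the null law $Q_0$ all bits are fair. Under the alternative $Q_j$, bit $j$ equals the group label with probability $\half+\delta'$, and the other bits are fair. The classifier reads the index of the first training row and returns the bit with that index of the point to be classified. Under each $Q_j$, both class-wise accuracies equal $\half+\delta'$ with probability $1/J\ge1-\gamma$.

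We have $L_j\equiv dQ_j/dQ_0=\prod_{i=1}^n(1+2\delta'\epsilon_{ij})$, where $\epsilon_{ij}$ is $1$ if bit $j$ of row $i$ equals its label and $-1$ otherwise. Under $Q_1$, the variable $\log L_1$ is an affine function of a Binomial$(n,\half+\delta')$ count, with mean $g^2+o(1)$ and variance $(2+o(1))g^2$. Put $\lambda=Je^{-g}$, so that $\log\lambda-g^2\ge-(2C+3)g$. By the central limit theorem, $b\equiv Q_1(L_1\le\lambda)$ satisfies
\[
\liminf b\ge\Phi\bigl(-(2C+3)/\sqrt2\bigr)>0 .
\]
Under $Q_0$ the $L_j$ are IID with mean one. Thus $\tilde L\equiv J^{-1}\sum_jL_jI\{L_j\le\lambda\}$ has mean $b$ and variance at most $\lambda/J=e^{-g}$. The type II error of a level-$\alpha$ test, averaged over $j$, is at least
\[
\E_{Q_0}[(1-\varphi)\tilde L]\ge(1-\alpha)b-e^{-g/2}.
\]
Since $g\to\infty$, the result follows.
\end{proof}

\subsection{Consistency}

We pass to subsequences freely. This is permitted because a limit holds if every subsequence has a further subsequence along which it holds. For $0<x<\half$, each of the statements $H(x)\to\infty$ and $\sqrt\kappa\,\Phi^{-1}(\half+x)\to\infty$ is true if $x\to\half$, and is equivalent to $\kappa x^2\to\infty$ if $x$ is bounded away from $\half$. The two statements are therefore equivalent to each other.

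\subsubsection{Proof of Theorem \ref{thm:all}}

That (a) implies (b) is immediate.

\emph{(b) implies (c).} Proposition \ref{prop:key} gives $\gamma^{1/\rho}\to0$, and Proposition \ref{prop:gauss} gives $H(\delta)\to\infty$. Suppose that $H(\delta)-\sqrt{\log(1/(1-\gamma))}$ is bounded above along a subsequence. Along it $\gamma\to1$, and $\rho^{-1}\log(1/\gamma)\to\infty$ then gives $\rho=o(1-\gamma)$. Proposition \ref{prop:decoy} contradicts (b).

\emph{(c) implies (a).} We may assume that $\kappa\to\infty$ or that $\kappa$ is constant.

Suppose $\kappa\to\infty$. We first check that $\log(1/(1-\gamma))=O(\log\kappa)$. This is clear if $\gamma$ is bounded away from one. If $\gamma\to1$, then $\rho=o(1-\gamma)$, so $m/\kappa\to1$ and eventually $1-\gamma\ge\rho\ge1/m$. Now take $\eta=1/10$ in Proposition \ref{prop:tilt}. Along a subsequence with $\delta\ge\kappa^{-1/3}$, we have $c\delta\ge\kappa^{1/6}$, so $u\to\infty$. Along a subsequence with $\delta<\kappa^{-1/3}$, both $c\delta$ and $H(\delta)$ equal $2\delta\sqrt\kappa+o(1)$, so $u\to\infty$ by (c). Hence $\beta_R\le\gamma^{1/(2\rho)}+20e^{-u^2}\to0$.

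Suppose $\kappa$ is constant. Then $\rho\to1$, so (c) gives $\gamma\to0$ and $\delta\to\half$. Thus $\E(1-S)\le\half-\Delta\to0$. Let $\psi_1>\psi_2$ be the values of $\psi(c(a-\half))$ at $a=1$ and $a=1-1/(2\kappa)$. Let $g(z)$ be the fraction of splits with $a(\pi z)<1$. For every $z$,
\begin{equation}\label{sandwich}
(\psi_1-\psi_2)g(z)\le\psi_1-r(z)\le\psi_1g(z),\qquad\frac{g(z)}{2\kappa}\le1-s(z)\le g(z).
\end{equation}
Therefore $r(\Pi Z)\ge R$ implies $1-s(\Pi Z)\le C_\kappa(1-S)$, where $C_\kappa=2\kappa\psi_1/(\psi_1-\psi_2)$. Proposition \ref{prop:perm}(ii) gives
\[
\E P_R\le2C_\kappa(\half-\Delta)+1/(m+1)\to0,
\]
and $\beta_R\to0$ by Markov's inequality. \qed

\subsubsection{Proof of Theorem \ref{thm:cpt}}

\emph{Sufficiency.} Assume (\ref{condS}). If $\Delta\to\half$, use (\ref{cpt1}). If $\Delta$ is bounded away from $\half$, then $\kappa\Delta^2\to\infty$, and we use (\ref{cpt2}).

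\emph{Necessity: reductions.} Assume $\beta_S\to0$. We may suppose $\gamma\le3/4$. Indeed, replacing $\gamma$ by $\min(\gamma,3/4)$ cannot increase $\beta_S$. If (\ref{condS}) holds after this replacement, then the new $\gamma$ is eventually below $\half$, and so equals the old one.

Theorem \ref{thm:all} gives $H(\delta)\to\infty$ and $\gamma^{1/\rho}\to0$. The latter implies $\min(\gamma,\rho)\to0$, and hence $\sigma\to0$. Suppose (\ref{condS}) fails, and pass to a subsequence along which $H(\Delta)$ or $\Delta/\sigma$ is bounded above. If $\kappa$ were bounded along a further subsequence, we would have $\delta\to\half$, $\gamma\to0$ and $\Delta\to\half$ there, a contradiction. So $\kappa\to\infty$, and consequently $\delta\sqrt\kappa\to\infty$. For some constant $C>0$,
\begin{equation}\label{smallDelta}
\Delta\le C\max(\sigma,\kappa^{-1/2}).
\end{equation}
Since $\delta\le\Delta+\gamma$ and $\sigma\le\gamma$, it follows that $\gamma\sqrt\kappa\to\infty$.

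Fix $K>0$ with $e^{-2K^2}<1-\alpha$. By the lower tail bound in Proposition \ref{prop:perm}(i), we have $P_S>\alpha$ whenever
\begin{equation}\label{target}
S\le\half-K\kappa^{-1/2}.
\end{equation}
To reach a contradiction, we construct an example in which (\ref{target}) has probability bounded away from zero.

\emph{Necessity: the example.} Let $k=\min(m-\kappa,\lceil\gamma m\rceil)$, and define $b$ by $(1-b)^k=1-\gamma$. Each observation is a triple $(T,U,V)$. Here $T=1$ under $\F$ and $T=0$ under $\G$, while $U\sim\mathrm{Bernoulli}(b)$ and $V\sim\mathrm{Bernoulli}(\half+\delta)$ are independent. Call a training set spoiled if one of its first $k$ control rows has $U=1$. Given a point $(T,U,V)$, the classifier returns $T$ if $V=1$ and the training set is not spoiled, and returns $1-T$ otherwise. With probability $1-\gamma$, both class-wise accuracies equal $\half+\delta$.

We have $b\le\gamma\le3/4$, $kb\ge\gamma$, and $k/m\ge\min(\gamma,\rho)$. Since $\gamma m\to\infty$, we also have $mb\ge\gamma m/\lceil\gamma m\rceil\ge\half$ eventually. Let $N\sim\mathrm{Binomial}(m,b)$ count the controls with $U=1$. For any fixed $L>0$, the event
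\[
\mathcal E=\{N\ge mb+L\sqrt{mb}\}
\]
has probability bounded away from zero for large $n$. This follows from the Poisson limit if $mb$ converges, and from the central limit theorem if $mb\to\infty$. On $\mathcal E$, the fraction $Q$ of unspoiled splits satisfies
\begin{equation}\label{unspoiled}
Q\le(1-N/m)^k\le(1-b)^k\exp\bigl(-Lk\sqrt{b/m}\bigr)\le(1-\gamma)e^{-L\sigma}.
\end{equation}
The accuracy $A_\pi$ is zero for a spoiled split, and otherwise is the mean of $V$ over the withheld rows. After passing to a subsequence, one of two cases holds.

\emph{Case 1: $\sigma\sqrt\kappa$ is bounded away from zero.} Given all the $U$'s, the statistic $S$ has mean $(\half+\delta)Q$ and, by Jensen's inequality, variance at most $1/(8\kappa)$. So on $\mathcal E$, with conditional probability at least $7/8$,
\[
S\le(\half+\Delta)e^{-L\sigma}+\kappa^{-1/2}\le\half+\Delta-L\sigma/16+\kappa^{-1/2}.
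\]
The last step holds for large $n$, because $\half+\Delta\ge1/8$ and $\sigma\to0$. By (\ref{smallDelta}), a sufficiently large fixed $L$ gives (\ref{target}).

\emph{Case 2: $\sigma\sqrt\kappa\to0$.} Since $\gamma\sqrt\kappa\to\infty$, eventually $\sigma^2=\gamma\rho$. Thus $\kappa\gamma\rho\to0$, which gives $\rho=o(\kappa^{-1/2})$ and $n/(2\kappa)\to1$. Moreover $\kappa\rho\ge\kappa/m\to1$, so $\gamma\to0$ and $\delta\le\Delta+\gamma\to0$. Let $\bar V$ be the mean of $V$ over all $n$ rows. The event $\{\bar V\le\half+\delta-L\kappa^{-1/2}\}$ is independent of $\mathcal E$, and its probability is bounded away from zero for large $n$ by the central limit theorem. When both events occur, (\ref{unspoiled}) gives
\[
S\le Q\,\frac{n\bar V}{2\kappa}\le\frac{(1-\gamma)(\half+\delta-L\kappa^{-1/2})}{1-\rho}\le\half+\Delta-\frac L4\kappa^{-1/2}+o(\kappa^{-1/2}).
\]
By (\ref{smallDelta}), a sufficiently large fixed $L$ again gives (\ref{target}). \qed

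\subsection{Consequences}\label{app:rest}

\begin{proof}[Proof of Corollary \ref{cor:simple}]
If $\liminf\rho>0$, then $\sigma$ is of the same order as $\gamma$. Since $\delta-\gamma\le\Delta\le\delta$, the condition $\Delta/\sigma\to\infty$ is equivalent to $\gamma/\delta\to0$. In that case $\Delta/\delta\to1$, so $H(\Delta)\to\infty$ if and only if $H(\delta)\to\infty$. Also, $\gamma^{1/\rho}\to0$ if and only if $\gamma\to0$. Now apply Theorems \ref{thm:cpt} and \ref{thm:all}, noting that $(1-4\delta^2)^\kappa=e^{-H(\delta)^2}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exp}]
For fixed $\eta$, Proposition \ref{prop:tilt} applies with $u^2=(1+o(1))E_1$. It gives $\log(1/\beta_R)\ge(\omega-o(1))\min(E_1,E_2)$, and $\omega\to1$ as $\eta\to0$. Proposition \ref{prop:key} gives $\log(1/\beta_*)\le E_2+O(1)$. Since $\Phi^{-1}(\half+\delta)\sim\sqrt{2\pi}\,\delta$, Proposition \ref{prop:gauss} gives $\log(1/\beta_*)\le(1+o(1))\,2e\pi\kappa\delta^2$.
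\end{proof}

\begin{proof}[Proof of the theorems for predictive classifiers]
Suppose $\hat f$ is $(\kappa,\delta,\gamma)$-predictive. The function $x\mapsto(1-x/(\half+\delta))_+$ is convex, and its value at each class-wise accuracy has mean at most $\gamma$. So (\ref{shortfall}) holds, and with it the sufficiency part of Theorem \ref{thm:cpt}. When $\gamma<\half$, the classifier is also $(\kappa,\delta,2\gamma)$-accurate. If $\limsup\gamma<\half$, condition (c) is unaffected by doubling $\gamma$, which gives the sufficiency part of Theorem \ref{thm:all}.

The necessity proofs use only the four examples constructed above. In each, both class-wise accuracies are at least $\half+\delta$ on one event of probability at least $1-\gamma$. To obtain strict inequalities, run those proofs with a slightly larger $\delta$ and a slightly smaller $\gamma$. By continuity, the perturbations can be chosen so that every quantity in (\ref{condS}) and (c) changes by $o(1)$.
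\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mc}]
If $\F=\G$, then $\hat R,\hat R_1,\dots,\hat R_B$ are exchangeable, which gives the level. For power, note that $\hat P>\alpha$ requires at least $\lfloor\alpha(B+1)\rfloor\ge\alpha B/2$ of the $\hat R_b$ to be at least $\hat R$. Hence $\Prob(\hat P>\alpha)\le(2/\alpha)\Prob(\hat R_1\ge\hat R)$. We show that the right side tends to zero uniformly, using the two cases in the proof of Theorem \ref{thm:all}.

Suppose $\kappa\to\infty$, and fix $x>1$. Apply the proof of Proposition \ref{prop:tilt} with $\eta=1/10$ and with $1/(2x)$ in place of $\alpha$. With probability tending to one, at least a fraction $(1-\gamma)/20$ of all splits have $\psi(c(A_\pi-\half))\ge40x/(1-\gamma)$. Since $M(1-\gamma)\to\infty$, Chebyshev's inequality shows that, with probability tending to one, at least a fraction $(1-\gamma)/40$ of the sampled splits do too. Then $\hat R\ge x$. On the other hand, $\Prob(\hat R_1\ge x)\le1/x$ by Proposition \ref{prop:perm}(iii). Let $x\to\infty$.

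Suppose $\kappa$ is constant. Then $\hat R\le\psi_1$, and $\E\hat R=\E R\to\psi_1$ by (\ref{sandwich}). So $\hat R\to\psi_1$ in probability. If $\Pi$ is the permutation used for $\hat R_1$, then $\hat R_1-r(\Pi Z)\to0$ in probability, because $M\to\infty$. By (\ref{sandwich}) and Proposition \ref{prop:perm}(ii), for every $\epsilon>0$,
\[
\Prob\{r(\Pi Z)\ge\psi_1-\epsilon\}\le\frac{2\epsilon}{\psi_1-\psi_2}+\frac1{m+1}.
\]
Let $n\to\infty$ and then $\epsilon\to0$.
\end{proof}

\end{document}
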